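# Limits on Precision and Temperature for Decoded Quantum Interferometry from Exponentially Hard Sparse LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** On random $D$-regular $k$-sparse instances with $k\ge3$, decoded quantum interferometry (DQI) with local decoders samples from the Gibbs measure whenever there is no reconstruction on the tree. Augustino et al. conjecture that a classical algorithm then samples to error $\epsilon$ in time $\mathrm{poly}(n,\log(1/\epsilon))$. They deduce that ideal Gibbs states give at most a quadratic speedup for exact optimization. We prove two conditional lower bounds.

First, for every $k\ge3$, the conjecture is false if $k$-sparse learning parity with noise (LPN) with linearly many equations requires exponential time. The counterexamples are unweighted Max-$k$-LINSAT problems, with large constant degree and alphabet, that have no reconstruction at any temperature. They can be sampled classically to error $e^{-\kappa_1n}$ in polynomial time. At low temperature, error $e^{-\kappa_2n}$ requires time $e^{K\kappa_2n}$, where $K$ is any constant fixed in advance. Under the quantum version of the assumption, this bound also holds for quantum algorithms.

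Second, consider Max-$k$-XORSAT on the configuration model with $3\le k<D$. Assume that detecting a planted assignment on this ensemble requires exponential quantum time at some noise rate at which detection is statistically possible. Then every efficient decoder, local or not, fails on an interval of inverse temperatures below the condensation threshold, although the optimal decoder succeeds there.

## 1 Introduction

Decoded quantum interferometry [1] is a quantum algorithm for problems of the form
$$\min_{z\in\mathbb Z_q^n}H(z),\qquad H(z)=\sum_{j=1}^m f\big((Bz+x_0)_j\big).$$
We take $B$ to be a random zero-one matrix with $k$ ones per row and $D$ ones per column, and the offset $x_0$ to be uniform. Given a decoder for the code $\ker B^\top$ on a suitable pure-state channel, DQI samples from the Gibbs measure $\mu_\beta(z)\propto e^{-\beta H(z)}$.

Augustino et al. [2] determined when such decoders exist. Local decoders succeed exactly when the Gibbs measure on the infinite tree has no reconstruction, and hence never above the reconstruction threshold $\beta_d$. Jordan, Nguyen, and Zhou [3] independently found this threshold for belief propagation with quantum messages. For Max-XORSAT, Augustino et al. also showed that the optimal decoder, the pretty-good measurement (PGM), succeeds up to the condensation threshold $\beta_c$.

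Their comparison with classical algorithms rests on a conjecture [2, Conjecture 6.7]. It states that, for all fixed $(k,D,q,f)$ and every $\beta$ without reconstruction, a classical algorithm samples from $\mu_\beta$ on almost all instances, to total variation error $\epsilon$, in time $\mathrm{poly}(n,\log(1/\epsilon))$. The logarithm matters for exact optimization. An optimum has exponentially small probability, and their proof that ideal Gibbs states give at most a quadratic speedup runs the sampler with $\epsilon=q^{-n}/2$.

Their third and first open problems lead to the following questions.

**Question 1.** Does the absence of reconstruction allow efficient sampling to arbitrary exponential precision, by a classical or a quantum algorithm?

**Question 2.** Can efficient decoders reach the condensation threshold?

**Our results.** Both answers are negative under exponential hardness assumptions for noisy sparse parity equations.

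For Question 1, we assume that sparse LPN with linearly many uniformly random equations requires exponential time. We construct costs that take two values, have no reconstruction at any temperature, and admit a classical polynomial-time sampler with exponentially small error. Nevertheless, at low temperature their Gibbs measures cannot be sampled efficiently once the exponent of the error exceeds a constant (Main Theorem 1). The conjecture therefore fails for every $k\ge3$ for which the assumption holds, on both ensembles of [2].

For Question 2, we assume that the analogous problem on the $(k,D)$-regular ensemble requires exponential quantum time. The threshold of efficient decoders for Max-XORSAT on the configuration model is then strictly smaller than $\beta_c$ (Main Theorem 2). This includes decoders with constant success probability that are used with postselection.

**Limitations.** Our counterexamples have large constant degree and a large composite alphabet. They do not decide the conjecture for Max-XORSAT. They also do not contradict its weaker form with inverse-polynomial error, which suffices for the conclusions of [2] on approximate optimization. The second result excludes only an upper part of the interval $(\beta_d,\beta_c)$.

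**Related work.** The closest earlier evidence on Question 2 is in [2, Section 7.4]. It concerns exact coherent implementations of the PGM and relies on a prediction of the cavity method. Main Theorem 2 covers every decoder and needs no such prediction, but it assumes exponential rather than superpolynomial hardness. The unconditional obstructions in [4, 5] apply to stable algorithms in glassy phases. We know of no earlier lower bound against all algorithms for sampling from these ensembles without reconstruction. Section 8.1 credits the ideas used in the proofs.

## 2 Overview of results

We state the two results in Section 2.1 and outline their proofs in Sections 2.2 and 2.3.

### 2.1 Main results

Unweighted Max-LINSAT is the problem with cost $f(x)=\mathbf 1[x\notin S]$ for a set $S\subset\mathbb Z_q$.

**Main Theorem 1** (informal version of Theorem 5.3). *Fix $k\ge3$, $K\ge1$, and either the configuration model or Gallager's ensemble. Assume that $k$-sparse LPN requires exponential time (Hypothesis 3.1). Then there are constants $D,q,\beta_0,\kappa_1,\kappa_2$ and an unweighted Max-LINSAT problem with $\beta_d=\infty$ such that, at every $\beta\ge\beta_0$:*

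1. *a classical polynomial-time algorithm samples from $\mu_\beta$ with error $e^{-\kappa_1n}$;*
2. *no classical algorithm with running time $e^{K\kappa_2n}$ samples from $\mu_\beta$ with error $e^{-\kappa_2n}$.*

*If the assumption holds for quantum algorithms, so does part 2.*

For these problems, the best error attainable in polynomial time is thus $e^{-\Theta(n)}$. Even the running time $\mathrm{poly}(n)\,\epsilon^{-K}$ cannot be achieved with an exponent $K$ that depends only on $k$.

**Main Theorem 2** (informal version of Theorem 7.1). *Consider Max-XORSAT on the configuration model with $3\le k<D$. Assume that $(k,D)$-regular sparse LPN requires exponential quantum time (Hypothesis 3.2). Then there are $\beta_*<\beta_c$ and $\kappa>0$ such that, at every $\beta\in(\beta_*,\beta_c)$, every decoder with running time $e^{\kappa n}$ has expected block success tending to zero.*

### 2.2 Hiding a hard problem in a rare event

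An exponentially accurate sampler can be conditioned, by repetition, on an exponentially rare event. We design a cost for which this conditioning changes an easy problem into a hard one.

Each symbol of $\mathbb Z_q$ consists of several registers. With a small probability $\eta$, a constraint *pins* a register, meaning that it imposes an exact linear equation on it. Each constraint also carries a weak condition on a few coordinates, and a selector register decides which ones. In a typical configuration, pins are scarce and the selectors vary freely, so there is no reconstruction.

Suppose now that about $n$ chosen constraints pin each register. This event costs only $e^{-O(n\log D)}$. It freezes the selectors and leaves $g=\Theta(D)$ free coordinates in each variable. The weak conditions then form a noisy sparse linear system in about $N=ng$ unknowns. The cost of the conditioning is $e^{-O(N\log g/g)}$, and its exponent per unknown tends to zero as $g$ grows.

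The sampler is guaranteed to work only on typical instances, so the embedded instance must look uniformly random. We add noise to the LPN instance until it is statistically close to uniform, and we stop while the assignments near the secret still have posterior mass $e^{-O(\varepsilon N)}$.

### 2.3 Crossing the condensation threshold

Just below $\beta_c$, planted and uniformly random instances are statistically close, so a sampler must work on both. Just above $\beta_c$, their partition functions differ exponentially. Samples taken on one side estimate the partition function on the other, at a cost whose exponent vanishes with the distance between the two temperatures. The planted assignment is itself a posterior sample, and this makes the estimate robust to large sampling errors.

## 3 Preliminaries

This section fixes the ensembles, the two assumptions, and the results that we take from [2]. "With high probability" means with probability $1-o(1)$ as the instance grows. Fixed real parameters such as $\beta$ are assumed to be efficiently computable. Algorithms represent real numbers with polynomially many bits, which has a negligible effect on all bounds below.

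### 3.1 Instances and Gibbs measures

Throughout, $3\le k<D$ and $m=nD/k$. Each row has $k$ *slots* and each variable has $D$ *ports*.

- In the **configuration model**, slots are matched uniformly to ports, conditioned on no row containing a variable twice. This event has probability bounded below by a positive constant.
- In **Gallager's ensemble**, the variables form $k$ layers of equal size. The $a$-th slots are matched uniformly to the ports of layer $a$, independently for each $a$. This is the ensemble of [2] up to relabeling.

A variable is *clean* if no two of its rows share another variable. In both ensembles the expected number of 4-cycles is bounded, so with high probability all but $o(n)$ variables are clean.

For a probability vector $p$ on $\mathbb Z_q$, put
$$W_p(z)=q^{-n}\prod_{j=1}^m q\,p\big((Bz+x_0)_j\big),\qquad \Xi_p=\sum_zW_p(z),\qquad \mu_p=W_p/\Xi_p .$$
Then $\mathbb E_{x_0}\Xi_p=1$, so $\Xi_p\le n$ with high probability. The Gibbs measure $\mu_\beta$ is $\mu_p$ for $p=p_\beta\propto e^{-\beta f}$. An algorithm *samples with error $\epsilon(n)$* if, with high probability over its input $(B,x_0)$, its output law is within $\epsilon(n)$ of the Gibbs measure in total variation.

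Reconstruction [6] is defined on the tree in which every variable has $D-1$ child constraints and every constraint has $k-1$ child variables. Draw $z^*$ uniformly and $X_j\sim p$ independently. Reveal all values $X_j-(Bz^*)_j$, together with $z^*$ at depth $t$. There is *no reconstruction* if the posterior of the root tends to the uniform law in probability as $t\to\infty$. The threshold $\beta_d$ is the supremum of the inverse temperatures without reconstruction.

### 3.2 Hardness assumptions

An equation of $k$-sparse LPN on $N$ unknowns consists of $k$ independent uniform indices in $[N]$ and a label $y\in\{\pm1\}$. In the planted case, $y$ is the product of the indexed entries of a uniform secret $s\in\{\pm1\}^N$, flipped independently at a given noise rate. In the null case, $y$ is uniform. Put
$$\Delta=\lceil176\,k\ln(6k)\rceil .$$

**Hypothesis 3.1** (Sparse LPN). *There is $\kappa_0>0$ such that every algorithm with running time $e^{\kappa_0N}$ has advantage $o(1)$ in distinguishing the two cases, given $(\Delta+1)N$ equations with noise rate $3/8$.*

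The hypothesis has a classical and a quantum version. Hardness with more equations or less noise implies it. Sparse LPN goes back to [7, 8], and exponential assumptions of this type are used in [9]. With linearly many equations, sum-of-squares refutations require linear degree [10], and the known classical and quantum algorithms take exponential time [11, 12].

For the second assumption, let $q=2$ and $f(x)=x$, and draw $B$ from the configuration model. Let $\mathbf Q$ be the law of $(B,y)$ with $y\in\mathbb Z_2^m$ uniform. Let $\mathbf P_\alpha$ be its law when $y=Bz^*+E$, with $z^*$ uniform and independent Bernoulli$(\alpha)$ entries in $E$. The inverse temperature $\beta$ corresponds to $\alpha=1/(1+e^\beta)$, and $\beta_c$ corresponds to a value $\alpha_c\in(0,\frac12)$.

**Hypothesis 3.2** (Regular sparse LPN). *There are $\alpha_1<\alpha_c$ and $\kappa_0>0$ such that every quantum algorithm with running time $e^{\kappa_0n}$ has advantage $o(1)$ in distinguishing $\mathbf P_{\alpha_1}$ from $\mathbf Q$.*

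### 3.3 Results from earlier work

A decoder receives $\bigotimes_j\sum_x\sqrt{p_\beta(x)}\,e^{2\pi ic_jx/q}|x\rangle$ for a uniform codeword $c\in\ker B^\top$. Its *block success* is the probability that it outputs $c$. We use the following facts.

**(F1)** [2, Lemma B.3]. For each $q$ there is $\gamma_0>0$ such that, with high probability in either ensemble, every nonzero $c\in\mathbb Z_q^m$ with $B^\top c=0$ has at least $\gamma_0m$ nonzero entries.

**(F2)** [2, Proposition 6.4]. At every finite $\beta$ without reconstruction, a polynomial-time local decoder has block success $1-o(1)$ with high probability. DQI with this decoder samples with error $o(1)$.

**(F3)** [2, Theorem 3.3], following [13]. Let a decoder have block success $s>0$. One attempt of DQI runs the decoder and its inverse, and passes a check with probability $s$. Conditioned on passing, its output is within $\sqrt{1-s}$ of $\mu_\beta$ in total variation, on average over $x_0$.

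**(F4)** [2, Lemma 7.2 and Theorem 7.7]. Let $\Xi_\alpha=d\mathbf P_\alpha/d\mathbf Q$, and let $y$ be uniform. With high probability over $B$, the quantity $\mathbb E_y\sqrt{\Xi_\alpha}$ is $1-o(1)$ if $\alpha>\alpha_c$, and is $e^{-\Omega(n)}$ if $\alpha<\alpha_c$.

## 4 Costs without reconstruction

We introduce a class of laws $p$ that have no reconstruction and are easy to sample to some exponential precision. We then show that such laws can be simulated by costs with two values. Nothing in this section uses a hardness assumption.

### 4.1 Layered laws

Let $1=q_0\mid q_1\mid\dots\mid q_J=q$ be a chain of divisors, and put $\rho_\ell=q_\ell/q_{\ell-1}$. A residue class $C$ modulo $q_{\ell-1}$ has $\rho_\ell$ *lifts* $C'\subseteq C$, which are residue classes modulo $q_\ell$.

**Definition 4.1** (Layered law). The *defect* of $p$ at stage $\ell$ is
$$\delta_\ell(p)=1-\rho_\ell\sum_{C}\ \min_{C'\subseteq C}p(C').$$
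The law $p$ is *layered* if, for some chain, all its defects are at most $1/(8kD)$.

The defect is convex in $p$ and vanishes for the uniform law.

A sample from $p$ can be generated in stages. Given its class $C$ modulo $q_{\ell-1}$, *flag* it with probability $1-\rho_\ell\min_{C'}p(C')/p(C)$. If it is not flagged, choose a uniform lift. If it is flagged, choose $C'$ with probability proportional to $p(C')-\min_{C''}p(C'')$. The overall probability of a flag at stage $\ell$ is $\delta_\ell(p)$.

Call a set $T$ of rows *free* if the map $B_T:\mathbb Z_q^n\to\mathbb Z_q^T$ is onto. Two rows are *adjacent* if they share a variable.

**Lemma 4.2** (Sparse sets of rows). *There is $\kappa_1>0$ such that the following holds with high probability over $B$. If $T$ contains each row independently with probability at most $1/(8kD)$, then $T$ is free with probability at least $1-e^{-2\kappa_1n}$.*

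*Proof.* If $T$ is not free, some nonzero $c$ supported in $T$ satisfies $B^\top c=0$. So does the restriction of $c$ to a connected component of its support. By (F1), $T$ then contains a connected set of $s=\lceil\gamma_0m\rceil$ rows. Each row is adjacent to fewer than $kD$ rows, so there are at most $m(ekD)^s$ such sets. The probability that $T$ contains one is at most $m(e/8)^s$. ∎

### 4.2 Non-reconstruction and sampling

**Proposition 4.3** (No reconstruction). *A layered law has no reconstruction.*

*Proof.* Fix $d\in\mathbb Z_q$. On the infinite tree we construct families $X$ and $X'$, each with independent entries of law $p$, and a finitely supported $Z$ with value $d$ at the root, such that $X'=X+BZ$.

Start with $Z$ supported at the root. Suppose that $X$ and $X'$ have been generated modulo $q_{\ell-1}$ with the correct laws, and that $X'\equiv X+BZ$ modulo $q_{\ell-1}$. Let $F$ be the finite set of constraints that meet the support of $Z$.

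*Constraints in $F$ and flagged constraints.* For $j\in F$, lift $X_j$ and $X'_j$ independently from their conditional laws. For $j\notin F$ the two classes agree, so draw one flag for both and, if it is set, one lift for both. Let $T$ consist of $F$ and the flagged constraints.

The flagged constraints form a subset of an independent percolation of density at most $1/(8kD)$, which is subcritical. Since $F$ is finite, all components of $T$ are finite almost surely.

*Updating $Z$.* Go through the constraints in the components that meet $F$, in order of increasing depth. At constraint $j$, add a multiple of $q_{\ell-1}$ to $Z$ at one child variable, so that $X'_j\equiv X_j+(BZ)_j$ modulo $q_\ell$. That variable lies in no constraint treated earlier. The root is unchanged, and the support stays finite. On the other components $Z$ vanishes, so the congruence already holds.

*The other constraints.* For $j\notin T$, lift $X_j$ uniformly and define the lift of $X'_j$ by the congruence. These lifts of $X'$ are again independent and uniform. Both families therefore have the correct laws modulo $q_\ell$, which completes the induction.

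Now draw $z^*$ independently, with a prescribed root value and uniform elsewhere. The pairs $(z^*,X)$ and $(z^*+Z,X')$ have the correct laws for two root values that differ by $d$. They give the same observations unless the support of $Z$ reaches depth $t$, and the probability of this tends to zero. The laws of the observations given the $q$ root values thus merge in total variation, so the posterior tends to the uniform law. ∎

The next algorithm applies the Prange sampler of Zhou et al. [4] once at each stage.

**Proposition 4.4** (Sampling). *If $p$ is layered and has positive entries, a classical polynomial-time algorithm samples from $\mu_p$ with error $e^{-\kappa_1n}$.*

*Proof.* At stage $\ell$, the algorithm holds $z$ modulo $q_{\ell-1}$, and hence the classes of the entries of $Bz+x_0$. From these classes it draws the flagged set $T_\ell$ and the lifts on $T_\ell$, as in Section 4.1. It aborts if $T_\ell$ is not free. Otherwise exactly $\rho_\ell^{\,n-|T_\ell|}$ lifts of $z$ produce the chosen lifts on $T_\ell$, and it picks one uniformly by solving linear congruences.

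Fix $z$ and free sets $T_1,\dots,T_J$, and put $x=Bz+x_0$. Let $\pi_\ell$ be the conditional probability, given $x$ modulo $q_{\ell-1}$, that the flagged set is $T_\ell$ and that the lifts on it agree with $x$. The algorithm produces these sets and $z$ with probability $\prod_\ell\pi_\ell\rho_\ell^{|T_\ell|-n}$. By comparison, $m$ independent generating processes produce these sets and $X=x$ with probability $\prod_\ell\pi_\ell\rho_\ell^{|T_\ell|-m}$. The output law therefore satisfies
$$\hat\mu(z)=q^{m-n}\Pr[X=Bz+x_0\text{ and all }T_\ell\text{ are free}]\le W_p(z).$$

Let $V=\sum_z\hat\mu(z)\le\min\{1,\Xi_p\}$. By Lemma 4.2, $\mathbb E_{x_0}V\ge1-Je^{-2\kappa_1n}$. The sampling error is at most
$$\sum_z(\mu_p-\hat\mu)_+\le(1-\Xi_p)_++(\Xi_p-V)\le(1-V)+(\Xi_p-V).$$
Its mean is at most $2Je^{-2\kappa_1n}$, and Markov's inequality finishes the proof. ∎

### 4.3 Costs with two values

**Lemma 4.5** (Simulation by Max-LINSAT). *Let $p$ be a layered law on $\mathbb Z_q$ with positive rational entries. There are a multiple $q'$ of $q$, a set $S\subset\mathbb Z_{q'}$, and $\beta_0<\infty$ such that the cost $\mathbf 1[x\notin S]$ has the following properties.*

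1. *The law $p_\beta$ is layered for every $\beta\ge0$.*
2. *Let $\beta\ge\beta_0$, and define $W_p$ using the offset reduced modulo $q$. With high probability, every $z\in\mathbb Z_q^n$ satisfies $\mu_\beta\{z':z'\equiv z \bmod q\}\ge e^{-2n}W_p(z)$.*

*Proof.* Write $p(x)\propto\omega(x)$ with positive integers $\omega(x)$. Choose distinct primes $P\ge8kD$ and $Y>\max\omega$ that do not divide $q$. Put $q'=qPY^P$, and identify $\mathbb Z_{q'}$ with $\mathbb Z_q\times\mathbb Z_P\times\mathbb Z_{Y^P}$. Write $y_0,\dots,y_{P-1}$ for the base-$Y$ digits of $y$, and set
$$S=\{(x,s,y):y_s<\omega(x)\}.$$

Under the uniform law $U_S$ on $S$, the coordinate $x$ has law $p$, and $s$ is uniform and independent of $x$. Given $x$, $s$, and the lower digits, the digit $y_i$ is uniform unless $s=i$. Extending the chain by $qP,qPY,\dots,qPY^P$ shows that $U_S$ is layered. The law $p_\beta$ is a mixture of $U_S$, with weight $\theta_\beta$, and the uniform law. Convexity of the defect gives part 1.

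For part 2, note that
$$q'U_S(x,s,y)=q\,p(x)\cdot\frac{Y}{\omega(x)}\mathbf 1[y_s<\omega(x)].$$
The $\mathbb Z_P$-component of $z'$ determines the values $s_j$, and hence the sets $T_i=\{j:s_j=i\}$. Call this component *good* if every $T_i$ is free modulo $Y$.

For a good component, reveal the digits of a uniform $\mathbb Z_{Y^P}$-component of $z'$ from the lowest to the highest. At step $i$, the $i$-th digits of the rows in $T_i$ are independent and uniform. The product over all rows of the factors $(Y/\omega)\mathbf 1[\cdots]$ therefore has mean one. Hence
$$\sum_{z'\equiv z}W_{U_S}(z')\ge\phi\,W_p(z),$$
where $\phi$ is the fraction of good components and does not depend on $z$.

For a uniform offset, the $s_j$ are independent and uniform. Lemma 4.2 then gives $\mathbb E\phi\to1$, so $\phi\ge\frac12$ with high probability. Finally, $W_{p_\beta}\ge\theta_\beta^mW_{U_S}$, and $\theta_\beta\to1$ as $\beta\to\infty$. Choose $\beta_0$ so that $\theta_\beta^m\ge e^{-n}$ for $\beta\ge\beta_0$, and use $\Xi_{p_\beta}\le n$. ∎

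## 5 Sparse LPN inside a rare event

A cyclic group cannot hold many independent copies of $\mathbb Z_2$, but it can approximate many independent circles. We therefore pass through a version of LPN with unknowns in $\mathbb T=\mathbb R/\mathbb Z$. Section 5.1 finds a noise level at which this problem looks uniformly random. Section 5.2 embeds it in a layered law, and Section 5.3 completes the reduction.

### 5.1 A quiet noise level

For the configuration model, let $V=V_1=\dots=V_k=[N]$. For Gallager's ensemble, let $V$ be the union of $k$ disjoint copies $V_1,\dots,V_k$ of $[N]$. Write $\mathrm e(x)=e^{2\pi ix}$ and $h_\sigma(x)=1+\sigma\cos2\pi x$, where $0\le\sigma\le\frac14$.

A *circle instance* has $M=\Delta N$ equations. Equation $j$ has independent uniform indices $v_{j,a}\in V_a$, for $a\in[k]$, and a phase $\theta_j\in\mathbb T$. For $t\in\mathbb T^V$, put
$$t[j]=\sum_at_{v_{j,a}},\qquad F_\sigma(t)=\prod_{j=1}^Mh_\sigma(\theta_j+t[j]).$$

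Under the null law $\mathcal Q$, the phases are uniform. Under the planted law $\mathcal P_\sigma$, a point $t^*$ is uniform, and the values $\theta_j+t^*[j]$ are independent with density $h_\sigma$. The likelihood ratio of the instance is $Z=\int F_\sigma(t)\,dt$. With $\gamma=1/\Delta$, define
$$R_a(t)=\frac1N\sum_{v\in V_a}\mathrm e(t_v-t^*_v),\qquad \Omega(t)=\prod_{a=1}^kR_a(t),\qquad \mathcal N=\{t:|\Omega(t)|>\gamma^k\}.$$

**Lemma 5.1** (Quiet noise level). *Let $0<\varepsilon\le\gamma^2/10$. There are a finite set $\Gamma$ of rationals in $[0,\frac14]$ and a sequence $\sigma_N\in\Gamma$ with two properties. The laws of the instance under $\mathcal P_{\sigma_N}$ and $\mathcal Q$ have total variation distance $o(1)$. With high probability under $\mathcal P_{\sigma_N}$, we have $\int_{\mathcal N}F_{\sigma_N}\ge e^{-3\varepsilon N}$.*

*Proof.* By translation we may take $t^*=0$. Let $Z_1=\int_{\mathcal N}F_\sigma$, $Z_0=Z-Z_1$, and $\psi(\sigma)=N^{-1}\mathbb E_{\mathcal P_\sigma}\ln Z_1$. For uniform $t$, Hoeffding's inequality gives
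$$\Pr[|R_a(t)|>x]\le4e^{-Nx^2/4}.\tag{1}$$

*The endpoints.* By (1), $\psi(0)\le-\gamma^2/4+o(1)<-2\varepsilon$ for large $N$.

The box $\{|t_v|\le1/(12k)\text{ for all }v\}$ lies in $\mathcal N$ and has volume at least $(6k)^{-kN}$. Let $x$ have density $h_\sigma$, and let $|d|\le1/12$. Since $\ln(1+u)\ge u-\frac23u^2$ for $|u|\le\frac14$,
$$\mathbb E\ln h_\sigma(x+d)\ge\sigma^2\Big(\frac{\cos2\pi d}2-\frac13\Big)\ge\frac{\sigma^2}{11}.$$
Jensen's inequality on the box gives $\psi(\frac14)\ge\Delta/176-k\ln(6k)\ge0$.

*Choosing $\sigma_N$.* Replacing one equation changes $\ln Z_1$ by at most $\ln\frac53<1$. Moreover, $|\partial_\sigma\ln h_\sigma|\le\frac43$, and the densities $h_\sigma$ and $h_{\sigma'}$ are within $|\sigma-\sigma'|/2$ in total variation. Hence $\psi$ is $2\Delta$-Lipschitz.

Let $\Gamma$ be a grid of mesh at most $\varepsilon/(2\Delta)$ that contains both endpoints. Some $\sigma_N\in\Gamma$ has $\psi(\sigma_N)\in[-2\varepsilon,-\varepsilon]$. By the bounded-differences inequality, the event
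$$\mathcal G=\{e^{-3\varepsilon N}\le Z_1\le e^{-\varepsilon N/2}\}$$
has high probability under $\mathcal P_{\sigma_N}$.

*Small overlaps.* For fixed $t$, we have $\mathbb E_{\mathcal P_\sigma}F_\sigma(t)=\big(1+\frac{\sigma^2}2\operatorname{Re}\Omega(t)\big)^M$. Thus
$$\mathbb EZ_0\le\int_{\mathcal N^c}e^{\Delta N|\Omega(t)|/32}\,dt.$$
Outside $\mathcal N$, we have $|\Omega|\le\gamma^{k-2}|\Omega|^{2/k}\le\gamma\max_a|R_a|^2$. The integrand is therefore at most $\exp(N\max_a|R_a|^2/32)$, which is bounded in $L^2$ by (1). Since $k\ge3$, (1) also shows that $N|\Omega(t)|\to0$ in probability for uniform $t$. Hence $\mathbb EZ_0\le1+o(1)$.

*Total variation.* Under $\mathcal P_{\sigma_N}$ we have $\mathbb E[1/Z]=1$, so
$$\mathbb E\big[(Z+1/Z-2)\mathbf 1_{\mathcal G}\big]\le\mathbb EZ_0+e^{-\varepsilon N/2}+1-2\Pr[\mathcal G]\le o(1).$$
Since $Z+1/Z-2=(Z-1)^2/Z$, it follows that $Z\to1$ in probability. The total variation distance equals $\mathbb E(1-1/Z)_+$, which tends to zero. ∎

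### 5.2 The embedding

**Proposition 5.2** (Embedding). *Fix $k\ge3$, an ensemble, and $\varepsilon>0$. There are $g$, $D$, $q$, and $\pi_0>0$ such that, for every rational $\sigma\in[0,\frac14]$, there are a layered law $p$ on $\mathbb Z_q$ with positive rational entries and a randomized polynomial-time procedure with the following behavior.*

*The procedure receives a circle instance, with $N$ a large multiple of $g$. It either aborts or outputs an instance $(B,x_0)$ with $n=|V|/g\le\varepsilon N/2$ variables, together with an efficiently computable map $z\mapsto I(z)$ from $\mathbb Z_q^n$ to boxes in $\mathbb T^V$. Under $\mathcal Q$:*

1. *conditioned on not aborting, $B$ has the law of the ensemble and $x_0$ is uniform and independent of $B$;*
2. *with probability at least $\pi_0$, the procedure does not abort and, for every $t\in\mathbb T^V$, there is $z$ with $t\in I(z)$ and*
$$W_p(z)\ge e^{-\varepsilon N}\operatorname{vol}(I(z))\,F_\sigma(t).$$

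*Proof.* *Parameters.* Choose $L\ge2$ and a power of two $r\ge4$ with
$$4k\Delta/r+k^2\Delta/L\le\varepsilon/4.\tag{2}$$
Let $g$ be a large power of three, to be fixed at the end. Put $n=|V|/g$, $m=M$, and $D=kM/n$, so that $D$ is $k\Delta g$ or $\Delta g$. Let $\Lambda$ be the power of three with $16kD\le\Lambda<48kD$, and put $\eta=1/\Lambda$.

Let $P_{c,b}$, for $c\in[L]$ and $b\in[g]$, be the first $Lg$ primes above $r$. Set
$$Q_c=\prod_bP_{c,b},\qquad Q_0=\Lambda g^L\,r^\Lambda,\qquad q=Q_0Q_1\cdots Q_L.$$
As $g\to\infty$, we have $\ln q=O(g\ln g)$.

*The law.* By the Chinese remainder theorem, an element $x\in\mathbb Z_q$ consists of the following registers:

- payloads $u_c=(u_{c,b})_b\in\prod_b\mathbb Z_{P_{c,b}}$, for $c\in[L]$;
- a selector $w\in\mathbb Z_{\Lambda g^L}$, which we read through a fixed bijection as a tuple $(d,b_1,\dots,b_L)\in\{0,\dots,\Lambda-1\}\times[g]^L$;
- a phase register $\tau\in\mathbb Z_{r^\Lambda}$, with base-$r$ digits $\tau_0,\dots,\tau_{\Lambda-1}$.

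*Block $c$* of $x$ is $u_c$ for $c\ge1$, and $(w,\tau)$ for $c=0$. Define
$$\varphi(x)=\sum_{c=1}^L\frac{u_{c,b_c}}{P_{c,b_c}}\in\mathbb T,\qquad \iota(x)=\tau_d+\lfloor r\varphi(x)\rfloor\in\mathbb Z_r .$$
Let $\tilde h(i)-1$ be $\sigma\cos(2\pi i/r)$ rounded towards zero to a multiple of $1/r$. Then $\tilde h$ takes values in $[\frac34,\frac54]$ and has mean one on $\mathbb Z_r$. The law $p$ is given by
$$q\,p(x)=\Big((1-\eta)\,\tilde h(\iota(x))+\eta Q_0\mathbf 1[w=0,\ \tau=0]\Big)\prod_{c=1}^L\Big(1-\eta+\eta Q_c\mathbf 1[u_c=0]\Big).\tag{3}$$

Use the chain that reveals $u_1,\dots,u_L,w,\tau_0,\dots,\tau_{\Lambda-1}$ in this order. The payloads are independent, and each has defect $\eta$. Consider the mixture component of weight $1-\eta$ in the first factor of (3). In it, $w$ is uniform and independent of the payloads, and $\tau_i$ is uniform given the earlier coordinates unless $d=i$. By convexity, the remaining defects of $p$ are at most $\eta+1/\Lambda\le1/(8kD)$. So $p$ is layered.

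*Step 1: the matrix.* Split each $V_a$ into $n'=N/g$ groups of size $g$. The groups are the $n$ variables. Write $v=(i,b)$ for the element in position $b$ of group $i$.

Process the slots $(j,a)$ in order. Match slot $(j,a)$ to a uniform unoccupied port of the variables in $V_a$. Couple the variable of this port maximally with the group of $v_{j,a}$, and call the slot *mismatched* if the two differ. Abort if some row contains a variable twice. The probability of not aborting is bounded below, and conditioned on this event $B$ has the required law.

Suppose that $A$ ports are unoccupied among the variables of $V_a$, and that $A_i$ of them belong to variable $i$. The conditional probability of a mismatch is
$$X=\tfrac12\sum_i\big|A_i/A-1/n'\big|.$$
The unoccupied ports form a uniform $A$-subset. Hence $\operatorname{Var}A_i\le A/n'$, and $\mathbb EX\le\frac12\sqrt{n'/A}$. Summing over all slots gives at most $n\sqrt D$.

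Exchanging one port changes $X$ by at most $1/A$, so exposing the ports one at a time gives $\operatorname{Var}X=O(1/A)$. The sum of the values $X$ therefore deviates from its mean by $O(\sqrt{nD})$ in expectation. The number of mismatches differs from this sum by a martingale of variance at most $nD$. Thus, with high probability, there are at most $2n\sqrt D$ mismatches.

*Step 2: colors and pins.* Give each variable $i$ an independent uniform color $c(i)\in[L]$ and an independent uniform rank in $[0,1]$. For $0\le c\le L$, let $U_c$ be the set of variables whose color is not $c$, so that $U_0=[n]$.

For each $i\in U_c$, look for a row containing $i$ whose other variables all lie in $U_c$ and have smaller rank. If there is one, put one such row into $T_c$. The rows of $T_c$ form a triangular system with unit diagonal, so $T_c$ is free. For a clean variable, the search fails with probability at most
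$$\int_0^1e^{-D(x/2)^{k-1}}dx\le2D^{-1/(k-1)}.\tag{4}$$

Call a row *usable* if it has no mismatched slot, its variables have distinct colors, and it is not in $T_0$.

*Step 3: the offset.* Draw $x^\circ\in\mathbb Z_q^m$ uniformly and modify it twice.

(a) For each $c$ and each $j\in T_c$, set block $c$ of $x^\circ_j$ to zero.

(b) For each usable row $j$ and each of its indices $v_{j,a}=(i,b)$, set the selector entry $b_{c(i)}$ of $x^\circ_j$ to $b$. Then set the digit $\tau_d$ of $x^\circ_j$ to $\lfloor r(\theta_j-\varphi(x^\circ_j))\rfloor$.

Finally, draw $\zeta\in\mathbb Z_q^n$ uniformly and put $x_0=x^\circ-B\zeta$.

Steps 1 and 2 use only the groups of the indices. Under $\mathcal Q$, the positions and the phases remain independent and uniform. So (b) does not change the law of $x^\circ$, which is uniform subject to (a). Since each $T_c$ is free, block $c$ of $B\zeta$ is uniform on $T_c$, independently over $c$. Hence $x_0$ is uniform given $B$, which proves part 1.

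*Step 4: the weights.* For $z\in\mathbb Z_q^n$, let $a_{i,b}$ be the coordinate $u_{c(i),b}$ of $z_i-\zeta_i$, and define
$$I(z)=\prod_{(i,b)\in V}\Big[\frac{a_{i,b}}{P_{c(i),b}},\frac{a_{i,b}+1}{P_{c(i),b}}\Big),\qquad\operatorname{vol}(I(z))=\prod_{c=0}^LQ_c^{|U_c|-n}.$$
Given $t$, choose $z$ with $t\in I(z)$ such that each $z_i-\zeta_i$ vanishes outside block $c(i)$. Its pattern is $x=Bz+x_0=x^\circ+B(z-\zeta)$.

A row $j\in T_c$ contains no variable of color $c$. So block $c$ of $x_j$ is zero, and the corresponding factor of (3) is at least $\eta Q_c$.

In a usable row, block $0$ of $x_j$ equals that of $x^\circ_j$, and $\varphi(x_j)$ is within $k/r$ of $\varphi(x_j^\circ)+t[j]$. Thus $\iota(x_j)/r$ is within $(k+2)/r$ of $\theta_j+t[j]$. Since $|h_\sigma'|\le\pi/2$ and both $h_\sigma$ and $\tilde h$ are at least $\frac34$,
$$\tilde h(\iota(x_j))\ge e^{-4k/r}\,h_\sigma(\theta_j+t[j]).$$
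In every other row, the comparison with $h_\sigma$ loses at most a factor $\frac53$.

Multiplying these bounds gives $W_p(z)\ge e^{-\mathcal L}\operatorname{vol}(I(z))F_\sigma(t)$, where
$$\mathcal L=\sum_{c=0}^L(|U_c|-|T_c|)\ln Q_c+(L+1)(n\ln\Lambda+2\eta M)+\frac{4kM}r+\#\{\text{rows that are not usable}\}.$$
The quantity $\mathcal L$ does not depend on $t$.

*Step 5: the loss.* Fix an outcome of Step 1 with no abort, at most $2n\sqrt D$ mismatches, and $n-o(n)$ clean variables. Average over the colors and ranks. Using (4) and $2\eta M\le n$,
$$\mathbb E\mathcal L\le3nD^{-1/(k-1)}\ln q+(L+1)n(\ln\Lambda+2)+2n\sqrt D+\frac{4kM}r+\frac{k^2M}L .$$
By (2), the last two terms sum to at most $\varepsilon N/4$. We have $n\le kN/g$, $D=\Theta(g)$, $\Lambda=\Theta(g)$, and $\ln q=O(g\ln g)$. For large $g$, the first three terms therefore sum to at most $\varepsilon N/4$, and $n\le\varepsilon N/2$.

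By Markov's inequality, $\mathcal L\le\varepsilon N$ with conditional probability at least $\frac12$. The outcomes of Step 1 considered here have probability bounded below, which proves part 2. ∎

### 5.3 The lower bound

**Theorem 5.3** (Exponential precision without reconstruction). *Fix $k\ge3$, $K\ge1$, and an ensemble, and assume the classical version of Hypothesis 3.1. There are $D>k$, an alphabet $\mathbb Z_{q'}$, a set $S\subset\mathbb Z_{q'}$, and positive constants $\beta_0,\kappa_1,\kappa_2$ such that the cost $\mathbf 1[x\notin S]$ has the following properties.*

1. *There is no reconstruction at any $\beta\in[0,\infty)$.*
2. *At every such $\beta$, a classical polynomial-time algorithm samples with error $e^{-\kappa_1n}$.*
3. *At every $\beta\ge\beta_0$, no classical algorithm with running time $e^{K\kappa_2n}$ samples with error $e^{-\kappa_2n}$.*

*Under the quantum version of Hypothesis 3.1, the same holds with quantum algorithms in part 3.*

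*Proof.* Choose $\varepsilon>0$ with $\varepsilon\le\gamma^{2k}/2000$ and $7(K+1)\varepsilon<\kappa_0$. Take $\Gamma$ from Lemma 5.1. For each $\sigma\in\Gamma$, apply Proposition 5.2 and then Lemma 4.5. This gives finitely many Max-LINSAT problems, and each satisfies parts 1 and 2 by Propositions 4.3 and 4.4. Define $\kappa_2$ by $\kappa_2n=6\varepsilon N$.

Suppose that each of these problems violates part 3 at some $\beta\ge\beta_0$. We construct a test that contradicts Hypothesis 3.1.

*The test.* Let $N$ be a multiple of $g$, and regard the $a$-th index of each LPN equation as an element of $V_a$. For each $\sigma\in\Gamma$, do the following.

1. Draw $\xi\in\mathbb T^V$ uniformly. For $j\le M$, draw $\theta_j^\circ$ with density $1+4\sigma y_j\cos2\pi\theta$, and put $\theta_j=\theta_j^\circ-\xi[j]$.
2. Apply the procedure of Proposition 5.2 to this circle instance, and move to the next $\sigma$ if it aborts. Otherwise lift the offset uniformly to $\mathbb Z_{q'}^m$.
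3. Run the sampler $\lceil e^{6\varepsilon N}\rceil$ times. For each output $z'$, draw $t$ uniformly from $I(z'\bmod q)$.
4. Accept if one of these points satisfies
$$\Big|\frac1N\sum_{j=M+1}^{M+N}y_j\,\mathrm e\big(t[j]-\xi[j]\big)\Big|\ge\frac{\gamma^k}8.\tag{5}$$

The running time is $e^{6(K+1)\varepsilon N+o(N)}\le e^{\kappa_0N}$.

*The null case.* The last $N$ labels are uniform and independent of all the points $t$. By Hoeffding's inequality, each point satisfies (5) with probability at most $4e^{-N\gamma^{2k}/256}$. Since $6\varepsilon<\gamma^{2k}/256$, the test accepts with probability $o(1)$.

*The planted case.* Take $\sigma=\sigma_N$. Define $\tilde s\in\{0,\frac12\}^V$ by $\mathrm e(\tilde s_v)=s_v$. The label $y_j$ has mean $\frac14\mathrm e(\tilde s[j])$, so $\theta_j^\circ$ has density $h_\sigma(\,\cdot+\tilde s[j])$. The circle instance therefore has law $\mathcal P_\sigma$, with $t^*=\xi+\tilde s$.

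Let $\mathcal E$ be the event that three things hold: the conclusion of part 2 of Proposition 5.2, the conclusion of part 2 of Lemma 4.5, and the error bound of the sampler on the constructed instance. This event depends only on the circle instance and on independent coins. By part 1 of Proposition 5.2, it has probability at least $\pi_0-o(1)$ under $\mathcal Q$. By Lemma 5.1, with probability at least $\pi_0-o(1)$ under $\mathcal P_\sigma$, both $\mathcal E$ and $\int_{\mathcal N}F_\sigma\ge e^{-3\varepsilon N}$ hold.

On these events, an exact Gibbs sample would give a point $t$ with density at least
$$e^{-2n-\varepsilon N}F_\sigma(t)\ge e^{-2\varepsilon N}F_\sigma(t).$$
Each run of the actual sampler thus gives $t\in\mathcal N$ with probability at least $e^{-5\varepsilon N}-e^{-6\varepsilon N}$. With high probability, some run does.

Fix the first such $t$. The terms of the sum in (5) are independent and bounded, and their mean is $\Omega(t)/4$. This mean has modulus greater than $\gamma^k/4$, so (5) holds with high probability. The test therefore has advantage at least $\pi_0-o(1)$ along the multiples of $g$, a contradiction. ∎

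## 6 Consequences for DQI

Theorem 5.3 separates the state that DQI prepares from the ideal Gibbs state $\sum_z\sqrt{\mu_\beta(z)}\,|z\rangle$, which is the state used in the exact-search comparison of [2]. We record this consequence, and then show how strong that comparison is for a standard cost.

### 6.1 Sampling and state preparation

**Corollary 6.1.** *Fix $k\ge3$ and an ensemble.*

1. *Under the classical version of Hypothesis 3.1, Conjecture 6.7 of [2] is false.*
2. *Under the quantum version, there are an unweighted Max-LINSAT problem and $\beta<\beta_d$ such that DQI with a local decoder samples with error $o(1)$ in polynomial time, while no polynomial-time quantum algorithm prepares the ideal Gibbs state within trace distance $e^{-\kappa_2n}$ on a $1-o(1)$ fraction of instances.*

*Proof.* With $\epsilon=e^{-\kappa_2n}$, the conjectured sampler would run in polynomial time, contrary to Theorem 5.3. In part 2, the first statement is (F2). For the second, measuring the prepared state would give a sampler with error $e^{-\kappa_2n}$. ∎

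### 6.2 Exact optimization

Let $\lambda_\beta$ be the probability of an optimum under $\mu_\beta$. Quantum minimum finding uses about $\lambda_\beta^{-1/2}$ preparations of the ideal state. Under the conjecture, a classical algorithm finds an optimum in time $\mathrm{poly}(n)/\lambda_\beta$ [2, Corollary 6.20]. The following unconditional estimate concerns the cost $\mathbf 1[x\ne0]$, which counts violated linear equations modulo $q$.

**Proposition 6.2** (Optima of linear systems). *For every $k\ge3$ and $\varepsilon>0$, there are $D$, $q$, and $\beta<\beta_d$ such that the cost $\mathbf 1[x\ne0]$ satisfies $\lambda_\beta\ge q^{-\varepsilon n}$ with high probability, in both ensembles.*

*Proof.* Take $D$ large, $q=\lfloor D^2/\ln D\rfloor$, and $\eta=1/(16kD)$. Choose $\beta$ so that $q\,p_\beta(x)=1-\eta+\eta q\mathbf 1[x=0]$. This law is still layered when $\eta$ is doubled, so $\beta<\beta_d$ by Proposition 4.3.

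Rank the variables at random, and let $d_i$ be the number of rows in which $i$ has the largest rank. For a clean variable of rank $x$, the number $d_i$ is binomial with parameters $D$ and $x^{k-1}$. Hence $\mathbb E\,e^{-d_i(d_i-1)/(2q)}\to0$ as $D\to\infty$. Fix a ranking for which the average of $e^{-d_i(d_i-1)/(2q)}$ over $i$ is at most its expectation.

Assign the variables in order of rank, each time satisfying as many of the $d_i$ newly completed rows as possible. These rows demand independent uniform values. Whatever happened before, two of them agree with probability at least $1-e^{-d_i(d_i-1)/(2q)}$. With high probability, the resulting $z$ satisfies at least $(2-\delta)n$ rows, where $\delta\to0$ as $D\to\infty$. An optimum has at least the weight of $z$, so
$$\lambda_\beta\ge\mu_\beta(z)\ge n^{-1}q^{-n}(1-\eta)^m(\eta q)^{(2-\delta)n}.$$
Finally, $(1-\eta)^m\ge e^{-n}$, and $\eta q=q^{1/2-o(1)}$ as $D\to\infty$. ∎

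For these parameters, the conjecture would solve the problem exactly in classical time $q^{\varepsilon n}\,\mathrm{poly}(n)$. Exhaustive search takes time $q^n$, and there are $q^{(1/2-o(1))n}$ subsets of $n$ equations as $D\to\infty$. We know of no algorithm that attains the conjectured time.

## 7 Nonlocal decoders and the condensation threshold

We now show that, under Hypothesis 3.2, efficient decoders stop strictly before $\beta_c$. In this section $q=2$, $f(x)=x$, and $B$ is drawn from the configuration model. Put
$$W_\alpha(y,z)=2^{-n}\prod_j\big(1+(1-2\alpha)(-1)^{(Bz+y)_j}\big).$$
Then $\Xi_\alpha(y)=\sum_zW_\alpha(y,z)$. The Gibbs measure $\mu_{\alpha,y}=W_\alpha(y,\cdot)/\Xi_\alpha(y)$ is the posterior of $z^*$ under $\mathbf P_\alpha$.

Fact (F4) has two consequences. For $\alpha>\alpha_c$, it gives $\|\mathbf P_\alpha-\mathbf Q\|_{\mathrm{TV}}\to0$, so $\Xi_\alpha\le2$ with high probability under $\mathbf P_\alpha$. For $\alpha<\alpha_c$, Markov's inequality applied to $\Xi_\alpha^{-1/2}$ gives $\Xi_\alpha\ge n^2$ with high probability under $\mathbf P_\alpha$.

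**Theorem 7.1** (Efficient decoders do not reach condensation). *Let $3\le k<D$, and assume Hypothesis 3.2. There are $\beta_*<\beta_c$ and $\kappa>0$ such that the following hold at every $\beta\in(\beta_*,\beta_c)$.*

1. *For every quantum algorithm with running time $e^{2\kappa n}$, the expected total variation distance between its output law and $\mu_\beta$ tends to one.*
2. *For every decoder with running time $e^{\kappa n}$, the expected block success tends to zero.*

*Proof.* Let $\delta>0$ be small enough that $\alpha_0=\alpha_c-\delta>\alpha_1$. Let $\beta_*$ correspond to $\alpha_c+\delta$, so that $\beta$ corresponds to some $\alpha\in(\alpha_c,\alpha_c+\delta)$. Suppose that an algorithm with output laws $\hat\mu_y$ has expected distance at most $1-s$ for infinitely many $n$, where $s>0$. We work along these $n$.

*The test.* Add independent noise to the input to obtain $(B,y)$ with law $\mathbf P_{\alpha_0}$ or $\mathbf Q$. Flip each bit of $y$ with probability $\omega=(\alpha-\alpha_0)/(1-2\alpha_0)$ to obtain $y'$. Then $(B,y')$ has law $\mathbf P_\alpha$ or $\mathbf Q$. Reject if more than $2\omega m$ bits were flipped, which has probability $o(1)$. Otherwise
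$$X(z)=\frac{W_{\alpha_0}(y,z)}{W_\alpha(y',z)}\le e^{C\delta n}\qquad\text{for all }z.$$
For small $\delta$, the constant $C$ depends only on $(k,D)$. Indeed, each unflipped row changes $\ln X$ by $O(\delta)$, and each of the $O(\delta m)$ flipped rows changes it by $O(1)$.

Run the algorithm $\lceil e^{C\delta n}\rceil$ times on $(B,y')$. Accept if the average of $X$ over the outputs is at least $n$. Choose $\delta$ and $\kappa$ with $C\delta+2\kappa<\kappa_0$, so that the test runs in time $e^{\kappa_0n}$.

*The null case.* Given $B$, $y'$, and the outputs, the vector $y$ is obtained from $y'$ by independent flips with probability $\omega$. Since $(1-2\omega)(1-2\alpha_0)=1-2\alpha$, each $X(z)$ has conditional mean one. The test accepts with probability at most $1/n$.

*The planted case.* Let $\varrho(z)=\min\{1,\hat\mu_{y'}(z)/\mu_{\alpha,y'}(z)\}$. Given $(B,y')$, the planted assignment has law $\mu_{\alpha,y'}$. Since $\mathbf P_\alpha$ is close to $\mathbf Q$,
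$$\mathbb E\,\varrho(z^*)=1-\mathbb E_{\mathbf P_\alpha}\|\hat\mu_{y'}-\mu_{\alpha,y'}\|_{\mathrm{TV}}\ge s-o(1).$$
Given $(B,y,y')$, the planted assignment has law $\mu_{\alpha_0,y}$. So, with probability at least $s/2-o(1)$, the mean of $\varrho$ under $\mu_{\alpha_0,y}$ is at least $s/2$. Outside a further event of probability $o(1)$,
$$\mathbb E_{\hat\mu_{y'}}X\ge\sum_z\varrho(z)\mu_{\alpha,y'}(z)X(z)=\frac{\Xi_{\alpha_0}(y)}{\Xi_\alpha(y')}\sum_z\varrho(z)\mu_{\alpha_0,y}(z)\ge\frac{sn^2}4 .$$
Because $X\le e^{C\delta n}$, the variance of the empirical average is at most its mean. By Chebyshev's inequality, the test accepts with probability at least $s/2-o(1)$. This contradicts Hypothesis 3.2 and proves part 1.

*Decoders.* Suppose that the expected block success is at least $s>0$ for infinitely many $n$. With probability at least $s/2$ over $B$, it is at least $s/2$. For these matrices, (F3) shows that $n$ attempts of DQI give an output within $\sqrt{1-s/2}+o(1)$ of $\mu_\beta$ on average. This takes time at most $e^{2\kappa n}$, contrary to part 1. ∎

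## 8 Discussion

Under the stated assumptions, non-reconstruction does not guarantee efficient sampling to arbitrary exponential precision, and the threshold of the optimal decoder is not attained efficiently.

### 8.1 Relation to other work

For self-reducible problems, a coarse sampler that works on every instance can be boosted to logarithmic dependence on $1/\epsilon$ [14, 15]. Theorem 5.3 shows that, under Hypothesis 3.1, this boosting has no counterpart on random regular instances.

Several ingredients are adapted from earlier work.

- Grouping Boolean variables into large symbols is used by Traxler [16] in worst-case lower bounds for constraint satisfaction.
- Postselection is a standard route to hardness of accurate sampling [17]. Here its cost must have a small exponent, and the instance must be typical.
- Quiet planting originates in [18, 19], and Lemma 5.1 is a truncated second-moment argument of that kind.
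- Step 1 of the embedding is in the spirit of the large-degree comparison of regular and Erdős–Rényi graphs in [20].
- The random shift of the secret is standard; see, for example, [21].
- Proposition 4.3 is a staged form of disagreement percolation [22], and Proposition 4.4 iterates the sampler of [4].
- Theorem 7.1 follows the suggestion of [2, Section 7.4] to relate decoding near $\beta_c$ to planted instances. It uses the reduction from counting to sampling [14]. Kunisky [23] earlier derived hardness of Ising sampling from a planted detection problem.

### 8.2 Scope and limitations

The hard problem in Theorem 5.3 belongs to an explicit finite list, but the proof does not say which member it is. The construction uses a composite modulus, and we do not treat fields.

Under Hypothesis 3.1, we refute the assumption behind the quadratic bound of [2]. We do not refute its conclusion, because the rare event in our reduction is not the set of optima.

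Hypothesis 3.2 concerns the regular ensemble, and we do not derive it from Hypothesis 3.1. Theorem 7.1 concerns the product amplitudes that give Gibbs states. The length of the interval that it excludes depends on the hardness exponent.

### 8.3 Open problems

1. *Small alphabets.* Can Max-XORSAT be sampled in time $\mathrm{poly}(n,\log(1/\epsilon))$ at every $\beta<\beta_d$?
2. *Exact optimization.* Under a standard assumption, does the problem of Proposition 6.2 require time $q^{\Omega(n)}$, with a constant independent of $D$? This would contradict the quadratic bound itself.
3. *The threshold of efficient decoders.* For small degrees, can $\beta_*$ in Theorem 7.1 be lowered to $\beta_d$?
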